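\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newenvironment{remark}{\noindent{\bf Remark}}{\vspace{2ex}}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bv}{\mathbf v}
\newcommand{\A}{\mathrm A}
\newcommand{\Cx}{\mathcal C_{\mathbf x}}

\begin{document}
\title{\bf Short Proofs of the Representer Theorems for Kernel Spaces with $\ell^p$ Coefficient Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang, Song and Zhang that a generalized Lebesgue constant decides the linear and relaxed representer theorems in kernel spaces with $\ell^p$ coefficient quasi-norms, $0<p<1$.
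Their proof of necessity solves a sequence of penalized problems and passes to the limit.
We replace it by one explicit loss function and the inequality $|r-s|+s\ge r$.
The same argument covers $p=1$ and yields the optimal relaxed factor for $p>1$.
We also simplify the accompanying results without adding hypotheses.
Existence of sparse minimizers is reduced to a finite-dimensional problem, and all the bounds under kernel decay follow from one weighted $\ell^2$ estimate, with no use of Jaffard's theorem.
\end{abstract}

\section{Introduction}

Kernel methods are practical because a learning problem posed in an infinite-dimensional space can often be solved in the span of the kernel functions at the sampling points.
In a reproducing kernel Hilbert space this is the representer theorem \cite{KW,SHS}, which is proved by orthogonal projection.
Sparse learning calls for other norms, and then the theorem holds only for certain kernels.
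Song, Zhang and Hickernell \cite{SZH} characterized these kernels for reproducing kernel Banach spaces (RKBSs) with the $\ell^1$ norm and introduced a relaxed form of the theorem.
A vector-valued version appears in \cite{LSZ}.

Recently, Wang, Song and Zhang \cite{WSZ} extended the theory to all $0<p<\infty$.
Their main theorem \cite[Theorems 24 and 27]{WSZ} concerns $0<p<1$ and the generalized Lebesgue constant $\Lambda_p(\bx)$ of a sampling tuple $\bx$. It makes two assertions:
\begin{enumerate}
\item The linear representer theorem at $\bx$ is equivalent to $\Lambda_p(\bx)=1$.
\item The relaxed representer theorem at $\bx$ with factor $\beta$ is equivalent to $\Lambda_p(\bx)\le\beta$.
\end{enumerate}
The purpose of the present paper is to prove this theorem more simply.

In \cite{WSZ}, each assertion is first transferred from regularized learning to minimal norm interpolation.
The transfer multiplies a squared loss by $m$, chooses a minimizer for each $m$, proves convergence of the minimizers along a subsequence, and passes to the limit.
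It is carried out three times: for the linear theorem, for the relaxed theorem, and for $p>1$.
Such limits are the customary route to necessary conditions for representer theorems \cite{AMP,DS,Schlegel}.
They compensate for the fact that an interpolation constraint is not a finite continuous loss.

We show that no limit is needed.
On the sample span, the regularizer is itself a continuous function of the sample values, so a continuous loss can cancel it.
This gives necessity in three lines, for every $p$ and every factor at once.
The device is in the spirit of exact penalty functions in optimization \cite{Zangwill}.
The other two steps, replacing a function by its interpolant and computing the norm of the interpolation operator, are already short in \cite{SZH,WSZ}. We keep them and include their proofs.

The results that accompany the main theorem can be shortened as well.
Existence of minimizers is obtained in \cite{WSZ} by sorting infinite coefficient sequences, bounding their tails, and extracting a diagonal subsequence of centers.
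We prove sparsity first, after which existence is a finite-dimensional matter.
The elimination step is Carath\'eodory's. It is familiar in finite-dimensional $\ell^p$ minimization \cite{GJY} and in convex regularization \cite{Boyer,RSSZ}.

The bounds on the relaxed factor under algebraic decay rest in \cite{WSZ} on the quantitative form \cite{GK} of Jaffard's theorem \cite{Jaffard}, which controls every entry of an inverse matrix.
Only sums over dyadic blocks are needed, and we estimate these directly.
Commuting a matrix with a weight or a cutoff is a classical technique \cite{CT,Sjostrand,ShinSun}, and it is used for exponential decay in \cite{WSZ}.
Here a truncated power weight, combined with an elementary inequality of the kind used by Brezis and Lieb \cite{BL}, gives all the rates of \cite{WSZ}, including the logarithmic one.
We do not revisit the Fourier criteria for constructing the spaces or the standard existence argument for $p>1$. No result of \cite{WSZ} is used below.

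The paper proceeds as follows.
Section 2 recalls the spaces and the representer properties.
Section 3 proves the main theorem, Theorem~\ref{thm:main}, and then treats existence and sparsity.
Section 4 bounds the Lebesgue constant for decaying kernels.
Section 5 deals with $p>1$.

\section{Kernel Spaces with $\ell^p$ Coefficient Norms}

This section fixes the setting of \cite{WSZ}, in a notation common to all $0<p<\infty$.
We first describe the spaces and then the minimization problems.

\subsection{The function spaces}

Let $K:X\times X\to\R$ be a function on a nonempty set $X$, and let $D\subseteq X$ be the set of admissible centers.
For $0<p\le1$ we take $D=X$ and $q=\infty$.
For $p>1$, the set $D$ is a fixed countably infinite dictionary and $q=p/(p-1)$.
We always assume:
\begin{description}
\item[(H1)] $K(\cdot,x)\in\ell^q(D)$ for each $x\in X$.
\item[(H2)] The map $Ta:=\sum_{t\in D}a(t)K(t,\cdot)$ is injective on $\ell^p(D)$.
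\end{description}
In \cite{WSZ} these conditions are called (K1)--(K2) for $p<1$ and (D1)--(D2) for $p>1$.
The series converges absolutely at each point. This follows from H\"older's inequality if $p>1$, and otherwise from the subadditivity
\begin{equation}\label{eq:sub}
\Bigl(\sum_k|s_k|\Bigr)^p\le\sum_k|s_k|^p,\qquad 0<p\le1.
\end{equation}
Put $B_p:=T(\ell^p(D))$ and $\|Ta\|:=\|a\|_p$.
The \emph{centers} of $Ta$ are the points where $a\ne0$.

Fix a tuple $\bx=(x_1,\dots,x_n)$ of distinct points of $D$, and write
\[
f(\bx):=(f(x_i))_{i=1}^n,\qquad
K_\bx(t):=(K(t,x_i))_{i=1}^n,\qquad
\A:=[K(x_j,x_i)]_{i,j=1}^n.
\]
The sample span $S^\bx$ consists of the functions $g=\sum_{j=1}^nc_jK(x_j,\cdot)$. They satisfy
\begin{equation}\label{eq:span}
g(\bx)=\A\bc,\qquad \|g\|=\|\bc\|_p.
\end{equation}
Except in Section~\ref{sec:exist}, we assume that $\A$ is nonsingular.
Each $f\in B_p$ then has the same sample values as exactly one function $Qf\in S^\bx$, and
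\begin{equation}\label{eq:Q}
\|Qf\|=\|\A^{-1}f(\bx)\|_p.
\end{equation}
For matrices and operators, $\|\cdot\|_p$ is the operator norm from $\ell^p$ to $\ell^p$.

\subsection{The representer properties}

A \emph{loss} is a continuous function $V:\R^n\to[0,\infty)$.
An objective
\[
J(f):=V(f(\bx))+\mu\phi(\|f\|)
\]
is \emph{acceptable} if $V$ is a loss, $\mu>0$, and $\phi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded.
By \eqref{eq:span}, its restriction to $S^\bx$ is a continuous coercive function of $\bc\in\R^n$, so it has a minimum on $S^\bx$.
The \emph{minimal norm interpolation problem} with target $\by\in\R^n$ is to minimize $\|f\|$ over $B_p$ subject to $f(\bx)=\by$.

\begin{definition}
The {\bf linear representer theorem} holds at $\bx$ if every acceptable objective attains its infimum over $B_p$ at a point of $S^\bx$.
The {\bf relaxed representer theorem} holds at $\bx$ with factor $\beta\ge1$ if all losses $V$ and all $\mu>0$ satisfy
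\begin{equation}\label{eq:relaxed}
\min_{g\in S^\bx}\bigl\{V(g(\bx))+\mu\|g\|^p\bigr\}
\le\inf_{f\in B_p}\bigl\{V(f(\bx))+\mu\beta\|f\|^p\bigr\}.
\end{equation}
\end{definition}

\section{Linear and Relaxed Representer Theorems for $0<p<1$}

The first part of this section contains the whole proof of the main theorem.
The second part, which is independent of it, concerns minimizers with freely chosen centers.

\subsection{The Lebesgue constant criterion}

\begin{lemma}[A test loss]\label{lem:test}
Let $0<p<\infty$ and $\beta\ge1$. The relaxed representer theorem at $\bx$ with factor $\beta$ is equivalent to
\begin{equation}\label{eq:Qbound}
\|Qf\|^p\le\beta\|f\|^p,\qquad f\in B_p.
\end{equation}
The linear representer theorem at $\bx$ is equivalent to \eqref{eq:Qbound} with $\beta=1$.
\end{lemma}
\begin{proof}
Assume \eqref{eq:relaxed} and fix $f\in B_p$. Put $r:=\|Qf\|^p$, and take $\mu=1$ and
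\begin{equation}\label{eq:loss}
V(\bz):=\bigl|\,r-\|\A^{-1}\bz\|_p^p\,\bigr|.
\end{equation}
By \eqref{eq:span}, every $g\in S^\bx$ has $V(g(\bx))+\|g\|^p=\bigl|r-\|g\|^p\bigr|+\|g\|^p\ge r$.
By \eqref{eq:Q}, $V(f(\bx))=0$.
Thus \eqref{eq:relaxed} gives $r\le\beta\|f\|^p$, which is \eqref{eq:Qbound}.
Conversely, \eqref{eq:Qbound} gives \eqref{eq:relaxed} on comparing each $f$ with $g=Qf$.

The linear representer theorem, applied with $\phi(s)=s^p$, gives \eqref{eq:relaxed} and hence \eqref{eq:Qbound} with $\beta=1$.
Conversely, that inequality gives $J(Qf)\le J(f)$ for every acceptable $J$, so a minimizer of $J$ on $S^\bx$ is a minimizer on $B_p$.
\end{proof}

For $0<p\le1$, the generalized Lebesgue constant is
\[
\Lambda_p(\bx):=\sup_{t\in X}\|\A^{-1}K_\bx(t)\|_p^p.
\]
It is finite by (H1), and the choice $t=x_1$ shows that it is at least one.

\begin{theorem}[Main theorem]\label{thm:main}
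Let $0<p\le1$, assume (H1)--(H2), and let $\A$ be nonsingular.
\begin{enumerate}
\item The linear representer theorem holds at $\bx$ if and only if $\Lambda_p(\bx)=1$.
\item A number $\beta\ge1$ is a factor in the relaxed representer theorem at $\bx$ if and only if $\Lambda_p(\bx)\le\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $f=Ta$, we use \eqref{eq:Q} and apply \eqref{eq:sub} in each coordinate:
\[
\|Qf\|^p=\Bigl\|\sum_{t}a(t)\A^{-1}K_\bx(t)\Bigr\|_p^p
\le\sum_t|a(t)|^p\|\A^{-1}K_\bx(t)\|_p^p\le\Lambda_p(\bx)\|f\|^p.
\]
For $f=K(t,\cdot)$ we have $\|f\|=1$ and $\|Qf\|=\|\A^{-1}K_\bx(t)\|_p$.
Hence \eqref{eq:Qbound} holds exactly when $\Lambda_p(\bx)\le\beta$, and Lemma~\ref{lem:test} gives both assertions.
\end{proof}

Since $Qf$ is the only function in $S^\bx$ with sample vector $f(\bx)$, inequality \eqref{eq:Qbound} says that the sample-span interpolant of each target minimizes $\|\cdot\|^p$ up to the factor $\beta$.
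The equivalences between learning and interpolation in \cite[Lemmas 17 and 26]{WSZ} are therefore contained in Lemma~\ref{lem:test}.

\medskip
\begin{remark}
The loss \eqref{eq:loss} need not be convex, but the proof of Theorem~\ref{thm:main} does not depend on this freedom.
With $\bb=\A^{-1}f(\bx)$, one may use the convex Lipschitz loss
\[
V(\bz)=\sum_{j:\,b_j\ne0}|b_j|^{p-1}\bigl|[\A^{-1}\bz]_j-b_j\bigr|.
\]
It vanishes at $f(\bx)$. For $0<p\le1$, the inequality $|1-s|+|s|^p\ge1$ with $s=c_j/b_j$ gives $V(\A\bc)+\|\bc\|_p^p\ge\|\bb\|_p^p=r$.
\end{remark}

\subsection{Existence and sparsity}\label{sec:exist}

Here $0<p<1$, and $\A$ may be singular.
Let $S_n$ be the set of functions in $B_p$ with at most $n$ centers.

\begin{lemma}[Removing a center]\label{lem:remove}
If $f\in B_p\setminus S_n$, then there is $g\in B_p$ with $g(\bx)=f(\bx)$ and $\|g\|<\|f\|$ whose centers form a proper subset of those of $f$.
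In particular, all minimal norm interpolants lie in $S_n$.
\end{lemma}
\begin{proof}
Write $f=Ta$. Since any $n+1$ vectors in $\R^n$ are dependent, there is a nonzero $u$, supported on at most $n+1$ centers of $f$, with $\sum_tu(t)a(t)K_\bx(t)=0$.
After a change of sign, $\sum_tu(t)|a(t)|^p\ge0$.
Then $u$ takes a positive value, and we scale it so that $\max u=1$.
The function $g:=T((1-u)a)$ has the same sample values as $f$ and loses a center.
Bernoulli's inequality $(1-s)^p<1-ps$, valid for $s\le1$ and $s\ne0$, gives
\[
\|g\|^p<\|f\|^p-p\sum_tu(t)|a(t)|^p\le\|f\|^p.
\]
\end{proof}

Put $\Gamma:=\{K_\bx(t):t\in X\}\cup\{0\}\subseteq\R^n$.
The existence results \cite[Theorems 20 and 21, Corollary 23]{WSZ} assume that each $K(\cdot,x)$ is continuous on a compact metric space $X$, or belongs to $C_0(X)$ with $X=\R^d$.
Either assumption makes $\Gamma$ compact, and this is all we need.

\begin{theorem}\label{thm:exist}
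If $\Gamma$ is compact, then each feasible minimal norm interpolation problem and each acceptable objective has a minimizer over $B_p$ that lies in $S_n$.
\end{theorem}
\begin{proof}
Define $\Phi(\bc,\bv):=\sum_{j=1}^nc_jv_j$ on $\R^n\times\Gamma^n$.
Each pair $(\bc,\bv)$ yields $g\in S_n$ with $g(\bx)=\Phi(\bc,\bv)$ and $\|g\|\le\|\bc\|_p$.
Indeed, omit the terms with $v_j=0$, write $v_j=K_\bx(t_j)$ in the others, and put $g=\sum_jc_jK(t_j,\cdot)$. If some $t_j$ coincide, the norm bound follows from \eqref{eq:sub}.

Conversely, let $f\in B_p$.
Repeated use of Lemma~\ref{lem:remove} places the sample vector of every finite partial sum of $f$ in the compact set
\[
\{\Phi(\bc,\bv):\|\bc\|_p\le\|f\|,\ \bv\in\Gamma^n\}.
\]
The limit $f(\bx)$ therefore lies in this set too.

It thus suffices to minimize $\|\bc\|_p$ on the nonempty closed set $\{\Phi=\by\}$, or to minimize $V(\Phi(\bc,\bv))+\mu\phi(\|\bc\|_p)$ on $\R^n\times\Gamma^n$.
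Both functions are continuous and have compact sublevel sets, so both minima exist.
\end{proof}

\section{Bounds on the Relaxed Factor for $0<p<1$}

This section estimates $\Lambda_p(\bx)$ for separated samples on the real line.
We prove one lemma about finite linear systems and apply it to algebraic decay. Exponential decay is then a special case.
A \emph{dyadic} number is one of $1,2,4,\dots$.

\subsection{Algebraic decay}

Fix $\alpha>1$, and let $\omega(i):=(1+|i|)^{-\alpha}$ for $i\in\mathbb Z$.

\begin{lemma}[A weighted estimate]\label{lem:weight}
Let $\A$ be any nonsingular $n\times n$ matrix with $|\A_{ij}|\le M\omega(i-j)$ and $\|\A^{-1}\|_2\le L$.
Suppose that $\A\bc=\bb$ and that, for some $k\in\{1,\dots,n\}$, we have $|b_i|\le M\omega(i-k)$ for all $i$.
Then $\|\bc\|_1\le C$, and
\[
\|\bc\|_s^s\le C\sum_{R\le n,\ R\text{ dyadic}}R^{1-\alpha s},\qquad 0<s\le1,
\]
where $C$ depends only on $\alpha,M,L$.
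\end{lemma}
\begin{proof}
All constants below depend only on $\alpha,M,L$.
Shift the indices so that $k=0$, and extend $\bc$ by zero to $\mathbb Z$.
Put $\delta:=(2LM\|\omega\|_1)^{-1}$. There is a constant $C_1$ with
\begin{equation}\label{eq:BL}
|u^\alpha-v^\alpha|\le\delta v^\alpha+C_1|u-v|^\alpha,\qquad u,v\ge0.
\end{equation}
Indeed, for a small $\eta>0$ the first term suffices when $|u-v|\le\eta v$, and otherwise $u,v\le(1+1/\eta)|u-v|$.

For dyadic $R$, let $w(i):=\min\{|i|,R\}^\alpha$.
The numbers $\min\{|i|,R\}$ and $\min\{|j|,R\}$ differ by at most $\min\{|i-j|,R\}$, so \eqref{eq:BL} gives
\[
|w(i)-w(j)|\le\delta w(j)+C_1w(i-j).
\]
Write $w\bc$ for the entrywise product and $*$ for convolution on $\mathbb Z$.
From $[\A(w\bc)]_i=w(i)b_i+\sum_j\A_{ij}(w(j)-w(i))c_j$ we obtain the entrywise bound
\[
|\A(w\bc)|\le M\bigl(w\omega+\delta\,\omega*|w\bc|+C_1(w\omega)*|\bc|\bigr).
\]
The bound on $\A^{-1}$ and Young's inequality $\|F*G\|_2\le\|F\|_1\|G\|_2$ now give
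\[
\|w\bc\|_2\le\tfrac12\|w\bc\|_2+LM(1+C_1\|\bc\|_1)\|w\omega\|_2.
\]
Here $\|w\omega\|_2^2\le2\sum_{i\ge1}\min\{1,R/i\}^2\le4R$, so $\|w\bc\|_2\le C_2R^{1/2}(1+\|\bc\|_1)$.
The block $R\le|i|<2R$ has $2R$ elements, and $w=R^\alpha$ on it. By H\"older's inequality,
\begin{equation}\label{eq:block}
\sum_{R\le|i|<2R}|c_i|^s\le(2R)^{1-s/2}\bigl(R^{-\alpha}\|w\bc\|_2\bigr)^s
\le C_3R^{1-\alpha s}(1+\|\bc\|_1)^s.
\end{equation}

Since $\alpha>1$, we can fix a dyadic $R_0$ such that the sum of $C_3R^{1-\alpha}$ over dyadic $R\ge R_0$ is at most $1/2$.
Use the Cauchy--Schwarz inequality for $|i|<R_0$, and \eqref{eq:block} with $s=1$ for the other indices. This gives
\[
\|\bc\|_1\le(2R_0)^{1/2}\|\bc\|_2+\tfrac12(1+\|\bc\|_1).
\]
As $\|\bc\|_2\le LM\|\omega\|_2$, it follows that $\|\bc\|_1\le C_4$.
Finally, sum \eqref{eq:block} over dyadic $R\le n$ and add $|c_0|^s\le1+C_4$.
\end{proof}

The next theorem contains \cite[Theorem 29]{WSZ}.

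\begin{theorem}\label{thm:alg}
Let $0<p\le1$ and $X=\R$. Suppose that $x_{j+1}-x_j\ge h>0$ for $1\le j<n$, that $\|\A^{-1}\|_2\le L$, and that for some $\alpha>1$,
\begin{equation}\label{eq:decay}
|K(u,v)|\le C_0(1+|u-v|)^{-\alpha},\qquad u,v\in\R.
\end{equation}
Then, with $C=C(p,\alpha,h,C_0,L)$,
\[
\Lambda_p(\bx)\le C\begin{cases}
1,&\alpha p>1,\\
1+\log n,&\alpha p=1,\\
n^{1-\alpha p},&\alpha p<1.
\end{cases}
\]
\end{theorem}
\begin{proof}
Given $t\in\R$, let $x_k$ be a sampling point nearest to $t$.
Since $h|i-k|\le|x_i-x_k|\le2|t-x_i|$, we have
\[
|K(t,x_i)|\le M\omega(i-k),\qquad M:=C_0\max\{1,2/h\}^\alpha.
\]
For $t=x_j$ this reads $|\A_{ij}|\le M\omega(i-j)$.
Apply Lemma~\ref{lem:weight} with $\bb=K_\bx(t)$ and $s=p$.
The resulting geometric sum has ratio $2^{1-\alpha p}$ and $1+\lfloor\log_2n\rfloor$ terms, which gives the three cases.
\end{proof}

\subsection{Exponential decay}

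No further matrix estimate is needed for \cite[Theorem 31]{WSZ}.

\begin{corollary}
In Theorem~\ref{thm:alg}, replace \eqref{eq:decay} by $|K(u,v)|\le C_0e^{-\gamma|u-v|}$ with $\gamma>0$.
Then $\Lambda_p(\bx)\le C(p,\gamma,h,C_0,L)$.
\end{corollary}
\begin{proof}
The function $(1+r)^{2/p}e^{-\gamma r}$ is bounded for $r\ge0$, so Theorem~\ref{thm:alg} applies with $\alpha=2/p$.
\end{proof}

\section{Representer Theorems for $p>1$}

This section applies Lemmas~\ref{lem:test} and~\ref{lem:weight} to a fixed dictionary $D$ with $1<p<\infty$.
We first find the optimal factor and then bound it independently of $n$.
These are the results of \cite[Theorems 35, 37 and 38]{WSZ}.

\subsection{The optimal factor}

Let $E:=D\setminus\{x_1,\dots,x_n\}$. By (H1), the formula
\[
\Cx b:=\sum_{t\in E}b(t)\A^{-1}K_\bx(t)
\]
defines a bounded operator from $\ell^p(E)$ to $\R^n$.

\begin{theorem}\label{thm:large}
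The relaxed representer theorem holds at $\bx$ exactly for the factors
\[
\beta\ge\bigl(1+\|\Cx\|_p^q\bigr)^{p/q}.
\]
The linear representer theorem holds at $\bx$ if and only if $K_\bx(t)=0$ for all $t\in E$.
\end{theorem}
\begin{proof}
Let $f$ have coefficients $\ba$ at the sampling points and $b$ on $E$.
By \eqref{eq:Q} and H\"older's inequality in $\R^2$,
\[
\|Qf\|=\|\ba+\Cx b\|_p\le\|\ba\|_p+\|\Cx\|_p\|b\|_p
\le\bigl(1+\|\Cx\|_p^q\bigr)^{1/q}\|f\|.
\]
This constant is the best possible. If $\Cx=0$, take $b=0$.
Otherwise, let $e\in\ell^p(E)$ be a unit vector with $\kappa:=\|\Cx e\|_p>0$, and take $\ba=\Cx e/\kappa$ and $b=\kappa^{q-1}e$.
Then $\|Qf\|=1+\kappa^q=\|f\|^p$, so $\|Qf\|/\|f\|=(1+\kappa^q)^{1/q}$, and $\kappa$ can be arbitrarily close to $\|\Cx\|_p$.
Lemma~\ref{lem:test} now gives both assertions, because $\Cx=0$ exactly when $K_\bx$ vanishes on $E$.
\end{proof}

In particular, if $K(v,v)\ne0$ and $K(u,v)\ne0$ for distinct $u,v\in D$, then the linear representer theorem fails at the single sample $v$.

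\subsection{A uniform bound for a separated dictionary}

\begin{theorem}
Let $X=\R$ and $D=\{x_j:j\ge1\}$ with $x_{j+1}-x_j\ge h>0$, and take $\bx=(x_1,\dots,x_n)$.
Assume \eqref{eq:decay} with $\alpha>1$, and $\|\A^{-1}\|_2\le L$. Then
\[
\|\Cx\|_p^q\le\sum_{t\in E}\|\A^{-1}K_\bx(t)\|_p^q\le C,
\]
where $C=C(p,\alpha,h,C_0,L)$.
Hence $(1+C)^{p/q}$ is a factor in the relaxed representer theorem, and it does not depend on $n$.
\end{theorem}
\begin{proof}
The first inequality follows from the triangle inequality and H\"older's inequality.
Spacing and decay give $|K(x_j,x_i)|\le M\omega(i-j)$ for all $i,j\ge1$, with some $M=M(\alpha,h,C_0)\ge1$.
Apply Lemma~\ref{lem:weight} to $\A$ and to its transpose, with the coordinate vectors as right-hand sides.
This bounds all absolute column and row sums of $\A^{-1}$ by a constant $C'$, so $\|\A^{-1}\|_p\le C'$ by Schur's test.
For $m\ge1$ it follows that
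\[
\|\A^{-1}K_\bx(x_{n+m})\|_p^q
\le(C'M)^q\Bigl(\sum_{r\ge m}\omega(r)^p\Bigr)^{q/p}
\le C''m^{-(\alpha p-1)/(p-1)}.
\]
Since $\alpha>1$, the right side is summable in $m$.
The last assertion follows from Theorem~\ref{thm:large}.
\end{proof}

\section*{Declaration of AI use}
The proofs and the text of this paper were produced by an AI system.

\end{document}
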